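# From Synthetic Anomalies to Real Ones: A Label-Preserving Equivalence Between Efficient Detection and Refutation

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of semi-supervised anomaly detection (AD) concerns empirical risk minimizers, which are generally intractable. We determine how many labeled anomalies an *efficient* method needs. The answer comes from a task that involves no real anomalies: relabel $M$ normal points as anomalies, and certify that no detector in the class separates them from the normal distribution. At fixed accuracy, we prove that **any algorithm for this task, used as a black box, yields a detector that competes with the class against every anomaly distribution from $(1+o(1))M$ labeled anomalies**. Conversely, a learner that uses $m$ labeled anomalies solves the task with $M=O(m)$. Both reductions take polynomial time. Earlier black-box reductions from learning to refutation lose a polynomial factor in sample size; the agnostic one uses order $M^3$ samples. Our equivalence extends to distribution-free agnostic PAC learning. For ReLU networks of fixed width and depth on categorical data, it identifies the polynomial-time label complexity with the refutation threshold of random XOR formulas.

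## 1 Introduction

In anomaly detection (AD), normal data are plentiful and labeled anomalies are scarce. Lau et al. [1] formulate semi-supervised AD as classification of normal data against a mixture of known and uniform synthetic anomalies. They prove a convergence rate for an empirical risk minimizer (ERM) over ReLU networks. They also point out that the prescribed networks are too large to train on their benchmarks, and their experiments use shallow networks and gradient descent. Even for small networks, exact ERM is generally intractable.

How many labeled anomalies does a method need if it must also run efficiently?

Capacity measures do not answer this question, because they ignore computation. Synthetic anomalies suggest a different approach. Take $M$ normal points, label them as anomalies, and see how well an algorithm fits them. We call these synthetic anomalies *decoys*. Suppose the algorithm fits every list at least as well as our detector class does, yet fits decoys poorly. Then it can tell structure from noise with $M$ points.

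Such an algorithm only judges whole lists. It may be unstable, and it may return no model at all. Nevertheless, **we show that it can be turned into a near-optimal detector using essentially $M$ labeled anomalies, and that every efficient learner gives rise to such an algorithm.**

Our contributions are as follows.

- We give a method that wraps an arbitrary training algorithm. Its excess risk is bounded by the algorithm's fit to decoys, its optimization gap and a sampling term (Theorem 1). No capacity, stability or smoothness assumption is made.
- We prove that detection and the refutation of decoys have the same sample complexity at fixed accuracy, with polynomial overhead in time (Theorem 2). This holds for every detector class and every family of normal distributions.
- The same algorithm solves the mixture formulation of [1] and the constrained formulation suggested there (Corollary 1).
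- For ReLU networks on $k$ categorical fields, we show that the polynomial-time label complexity equals the refutation threshold of random $k$-XOR, up to constants (Theorem 3).
- We obtain a sample-preserving equivalence between agnostic PAC learning and refutation (Theorem 4).

## 2 Related Works

**Semi-Supervised AD.** Steinwart et al. [2] cast level set estimation as classification against a reference measure. Zhou et al. [3] analyze this approach for neural networks, and Lau et al. [1] add known anomalies. Benchmarks show that a few labels can help considerably [4]. Kalan and Kpotufe [5] give distribution-free rates for the related Neyman–Pearson problem. The guarantees in these works do not account for the cost of optimization.

**Learning and Refutation.** Daniely et al. [6] derive computational lower bounds on sample size by turning learners into refuters. The easy direction of our equivalence follows their idea.

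Vadhan [7] proves a converse for realizable learning, and Kothari and Livni [8] prove one for agnostic learning. Both combine Yao's hybrid argument [9] with boosting, which costs a polynomial factor. The reduction in [8] turns a refuter with $M$ samples into a learner with $O(M^3/\eta^2)$ samples, where $\eta$ is the added error. It requires soundness only on i.i.d. inputs. We require soundness on every input, as is standard in the refutation of random formulas. Section 3.2 shows that this is the notion for which a linear relation can hold.

When a refuter is a convex relaxation, one can learn by optimizing over the relaxation, as Barak and Moitra [10] do for tensors. To our knowledge, no sample-preserving reduction was known for general refuters. In a related model, Gollakota et al. [11] connect testable learning to Rademacher complexity.

**Techniques.** Fitting random labels is a familiar diagnostic [12]. Our score averages over random completions of a list, as in the hybrid argument and in random playout [13]. Steering a conditional expectation one coordinate at a time is used in computational concentration of measure [14]. We also use ROC convex hulls [15], counting in the style of sample compression [16], and adaptive data analysis [17]. The new step is a selection rule that steers the refuter using known anomalies, so that boosting is unnecessary.

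## 3 Formulating Efficient Anomaly Detection

### 3.1 Background: Detectors, Learners and Certifiers

Let $Q$ be the normal distribution on a domain $\mathcal X$. Let $V$ be the distribution of known anomalies, and let $\mu$ be a reference distribution that we can sample, such as the uniform one. Write $P(g)=\int g\,dP$, and let $P_z$ be the empirical distribution of a list $z$. All functions are assumed measurable.

A *detector* is a function $g:\mathcal X\to[0,1]$ giving the probability of an alarm. Following [1], for weights $s,\tilde s\in[0,1]$ we set

$$
W=\tilde sV+(1-\tilde s)\mu,\qquad R(g)=s\,Q(g)+(1-s)\,W(1-g). \tag{3.1}
$$

The term $\mu(1-g)$ controls unknown anomalies. A distribution with density at most $\kappa$ relative to $\mu$ is missed with probability at most $\kappa\,\mu(1-g)$.

Fix a class $\mathcal G$ of detectors and a family $\mathcal Q$ of possible normal distributions. The family may contain one distribution, all distributions, or anything in between. **We assume nothing about $V$.**

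Algorithms are randomized and may draw normal points at unit cost. A learner may output any randomized program, and its running time covers both training and one prediction. We use the balanced problem $s=\frac12$, $\tilde s=1$ as the reference problem. All other weights will reduce to it.

**Definition 1.** The *advantage* of $g$ is $\operatorname{adv}(g)=V(g)-Q(g)$. An *$\epsilon$-learner with $m$ labels* receives $m$ independent draws from $V$ and outputs $\hat g$ with

$$
\mathbb E\operatorname{adv}(\hat g)\ge\sup_{f\in\mathcal G}\operatorname{adv}(f)-\epsilon\qquad\text{for all }Q\in\mathcal Q\text{ and all }V.
$$

**Definition 2.** A *trainer of length $M$* is any algorithm $C$ that maps a list $z\in\mathcal X^M$ to a number in $[-\Gamma,\Gamma]$, where $\Gamma\ge1$. Let $\bar C(z)$ be its mean output, and define

$$
\operatorname{fit}(C)=\mathbb E_{Z\sim Q^M}\bar C(Z),\qquad
\operatorname{gap}(C,f)=\sup_{z\in\mathcal X^M}\{P_z(f)-Q(f)-\bar C(z)\}.
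$$

We call $C$ an *$\epsilon$-certifier* if, for all $Q\in\mathcal Q$, we have $\operatorname{fit}(C)\le\epsilon$ and $\operatorname{gap}(C,f)\le0$ for every $f\in\mathcal G$.

For example, $C$ may label $z$ as anomalous, train a model against a normal sample, and report its training advantage. Then the fit measures its success on decoys, and the gap measures how far it can fall behind $f$. Spectral and semidefinite upper bounds on the best training advantage are also trainers. **Neither the fit nor the gap involves $V$.**

### 3.2 Two Potential Issues with Using a Certifier

**The first issue is weak signal.** A certifier distinguishes $M$ anomalies from $M$ decoys. The hybrid argument spreads this difference over $M$ positions and guarantees an advantage of only order $1/M$ on a single point. Amplifying it takes many more labels.

A polynomial loss is unavoidable if we use only the certifier's behavior on i.i.d. lists. Call a trainer *i.i.d.-sound* if $\mathbb E_{z\sim V^M}\bar C(z)\ge\sup_{f\in\mathcal G}\operatorname{adv}(f)$ for every $V$.

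**Proposition 1.** *Let $d$ be even, let $Q$ be uniform on $[d]$, and let $\mathcal G$ contain all detectors. For each fixed $\epsilon>0$, there is an i.i.d.-sound trainer of length $O(\sqrt d)$ with fit at most $\epsilon$. However, every $\frac14$-learner needs at least $d/4$ labels.*

A linear reduction must therefore exploit soundness on lists that are not i.i.d.

**The second issue is memorization.** Failing to fit decoys does not make a trained model generalize. Let $Q$ be uniform on $[0,1]$ and let $\mathcal G=\{f\}$, where $f=\mathbf 1_{[0,1/4]}$. Consider a procedure that returns $f$ unless at least half of its list lies in $[0,1/4]$, in which case it returns the indicator of the list.

Its training advantage is a certifier with exponentially small fit. Yet when $V$ is uniform on $[0,1/4]$, the returned model detects no new anomaly.

## 4 Our Proposed Method: Exchanging Synthetic Anomalies for Known Ones

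### 4.1 Overview of Our Method

We start from a list of decoys and fill its positions one at a time. We insert anomalies as often as we can without raising the trainer's expected output. An obstacle to inserting them is a score on which they differ from normal data, and that score is our detector.

Fix a batch size $b$. Draw independent batches $B_1,\dots,B_M$ from $Q$ and $A_1,\dots,A_M$ from $W$, each with $b$ i.i.d. points. Let $Q_t$ and $W_t$ be their empirical distributions. For $t=1,\dots,M$, perform three steps.

**Score.** Draw $N=\lceil8\Gamma^2M^2b\rceil$ independent seeds. A seed specifies the randomness of $C$, including any normal points it draws, and a uniform position in each of $B_{t+1},\dots,B_M$. Let $U^i_{t+1},\dots,U^i_M$ be the points in the positions chosen by seed $i$. Running the $i$th call with seed $i$, define

$$
h_t(x)=\frac1N\sum_{i=1}^N C\big(Y_1,\dots,Y_{t-1},\,x,\,U^i_{t+1},\dots,U^i_M\big). \tag{4.1}
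$$

**Threshold.** Among the detectors $\mathbf 1\{h_t\ge u\}$ with $u\in\mathbb R\cup\{\infty\}$, let $g_t$ minimize

$$
\hat R_t(g)=s\,Q_t(g)+(1-s)\,W_t(1-g).
$$

**Select.** Order $A_t$ as $x_1,\dots,x_b$ by decreasing score. Put

$$
r(0)=0,\qquad r(j)=Q_t\{h_t\ge h_t(x_j)\}.
$$

Let $\underline r:[0,b]\to[0,1]$ be the lower convex hull of the points $(j,r(j))$. Set $Y_t=x_j$ with probability $\underline r(j)-\underline r(j-1)$. With the remaining probability, let $Y_t$ be a lowest-scoring point of $B_t$.

The output is $\hat g=\frac1M\sum_t g_t$. Training makes $2bMN$ calls to $C$. A prediction chooses $t$ uniformly and makes $N$ calls. Throughout, we write

$$
\eta_b=\sqrt{\log(6b)/b}.
$$

### 4.2 Mitigating Issue 1: Weak Signal

The selection rule has two properties. On average, the selected point scores no higher than a normal point. Also, if all thresholds of $h_t$ perform poorly, then any $f$ that detects the anomalies must often flag the selected point.

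**Lemma 1.** *Let $\mathbb E_t$ denote expectation over the selection of $Y_t$ alone. Then $\mathbb E_t h_t(Y_t)\le Q_t(h_t)$. Moreover, every detector $f$ satisfies*

$$
\hat R_t(g_t)\le s\,\mathbb E_t f(Y_t)+(1-s)\,W_t(1-f).
$$

The first property keeps the trainer's output small on the finished list $Y=(Y_1,\dots,Y_M)$.

**Lemma 2.** *For any sequential rule that selects $Y_t$ from $A_t\cup B_t$,*

$$
\mathbb E\,\bar C(Y)\le\operatorname{fit}(C)+\eta_b+\sum_{t=1}^M\mathbb E\big[h_t(Y_t)-Q_t(h_t)\big].
$$

Only the order of the scores enters the selection rule. Their numerical differences may be as small as $1/M$, but resolving them costs computation and no labels.

### 4.3 Mitigating Issue 2: Memorization

The batch $A_t$ is independent of $h_t$, so it gives a reliable estimate of the detection rate. The batch $B_t$ is more delicate. It supplied decoys in earlier rounds, so $Y_1,\dots,Y_{t-1}$ may carry information about it.

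However, each selection carries at most $\log(2b)$ nats, and there are as many batches as selections. This suffices on average over the rounds. Let $D_t$ be the Kolmogorov distance between the distributions of $h_t$ under $Q$ and under $Q_t$.

**Lemma 3.** *For any trainer and any rule that selects $Y_t$ from $A_t\cup B_t$,*

$$
\frac1M\sum_{t=1}^M\mathbb E D_t\le2\eta_b.
$$

Lemmas 2 and 3 also hold when the batches $A_t$ have fewer than $b$ points. Appendix B proves all three lemmas and Proposition 1.

### 4.4 Theoretical Guarantees

**Theorem 1.** *For every trainer $C$, all distributions $Q,V,\mu$, all weights $s,\tilde s\in[0,1]$, and every detector $f$,*

$$
\mathbb E R(\hat g)\le R(f)+s\big(\underbrace{\operatorname{fit}(C)}_{\text{fit to decoys}}+\underbrace{\operatorname{gap}(C,f)}_{\text{optimization gap}}\big)+3\eta_b.
$$

*The method uses at most $Mb$ known anomalies. It uses $Mb$ normal points in addition to any that $C$ draws itself.*

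In particular, an $\epsilon$-certifier gives excess risk $s\epsilon+\eta$ from $O(M\eta^{-2}\log(2/\eta))$ labels. The usual estimation term measures how well a whole class *could* fit noise. Here it is replaced by how well the algorithm *does* fit noise.

**Proof Sketch of Theorem 1.** By Lemmas 1 and 2, the trainer values $Y$ little more than a list of decoys. Since it nearly keeps up with $f$ on every list, $f$ cannot flag much more of $Y$ than it flags of $Q$. Lemma 1 then bounds the average empirical risk of the thresholds, and Lemma 3 transfers the bound to the population. Appendix C gives the full proof.

Our main result is the following equivalence. Here $\tilde O$ hides factors polylogarithmic in $M$, $\Gamma$ and $1/\eta$.

**Theorem 2.** *Let $\mathcal G$ and $\mathcal Q$ be arbitrary, and let $\epsilon,\eta\in(0,1)$.*

*(a) An $\epsilon$-certifier of length $M$ and running time $T$ yields an $(\epsilon+\eta)$-learner with*

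$$
M+\tilde O\big(\sqrt M/\eta^3\big)
$$

*labels and running time $\operatorname{poly}(T,M,\Gamma,1/\eta)$.*

*(b) An $\epsilon$-learner with $m$ labels and running time $T$ yields an $(\epsilon+\eta)$-certifier of any length $M\ge m/\eta$, with $\Gamma=2$ and running time $\operatorname{poly}(T,M)$.*

Thus, **the number of labeled anomalies that efficient detection needs is the number of decoys that efficient refutation needs**, up to an accuracy-dependent constant.

**Proof Sketch of Theorem 2.** For (a), we use one fresh anomaly per round. The thresholds of all rounds are chosen using one shared holdout sample. For (b), we train the learner on a small resample of the list and evaluate it on the whole list. Appendix D gives the full proof.

**Remark 1.** Suppose a trainer of length $m$ is only i.i.d.-sound. Run it on $m$ draws with replacement from a list of length $M$. The resulting trainer has nonpositive gap on $\mathcal G$. Its fit increases by at most $\Gamma m^2/M$, because an index repeats with probability at most $m^2/(2M)$. Theorem 2 then gives a learner with $O(m^2)$ labels for fixed $\Gamma$ and $\eta$. By Proposition 1, the exponent 2 is optimal.

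## 5 Applications

The proofs for this section are in Appendix E.

### 5.1 Other Formulations of Semi-Supervised AD

Lau et al. [1, Appendix A] ask how their mixture formulation relates to one that constrains the error on known anomalies. A single certifier solves both. Write

$$
e(g)=\big(Q(g),\,V(1-g),\,\mu(1-g)\big).
$$

**Corollary 1.** *Given an $\epsilon$-certifier of length $M$, one can compute a list of detectors using $M\operatorname{poly}(1/\eta)\log(2/\delta)$ labels and polynomially many calls, such that the following holds with probability at least $1-\delta$. For every $f\in\mathcal G$, some convex combination $g$ of the listed detectors satisfies $e(g)\le e(f)+\epsilon+\eta$ in all three coordinates.*

We can estimate the errors of the listed detectors on validation data and solve a linear program. For example, this minimizes the unsupervised risk subject to a bound on missed known anomalies, with slack $\epsilon+O(\eta)$ in the objective and the constraint. By Theorem 2(b), these formulations all reduce to the balanced problem with linear overhead in labels.

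### 5.2 ReLU Networks on Categorical Data

Let a record have $k\ge2$ fields with $d$ values each, such as a source, a destination and a port. Thus $\mathcal X=[d]^k$, and inputs are one-hot encoded. Let $\mathcal G_d$ consist of ReLU networks with $L\ge1$ hidden layers of width $w\ge1$, parameters bounded by $K\ge k$, and output clipped to $[0,1]$. We fix $k,L,w,K$ and let $d$ grow.

A *partite $k$-XOR instance* is a list of $M$ pairs $(x_j,y_j)\in[d]^k\times\{\pm1\}$. Its value is

$$
\operatorname{val}=\max_{\sigma_1,\dots,\sigma_k:[d]\to\{\pm1\}}\ \frac1M\sum_{j=1}^M y_j\prod_{i=1}^k\sigma_i(x_{j,i}).
$$

An algorithm with output bounded independently of $d$ *$\epsilon$-refutes random $k$-XOR* if it meets two conditions. Its mean output is at least $\operatorname{val}$ on every instance, and it is at most $\epsilon$ on a uniformly random instance.

**Theorem 3.** *Let $Q$ be uniform, and let $M(d)\ge1$ be polynomially bounded. The following are equivalent.*

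1. *For every $\epsilon>0$, the class $\mathcal G_d$ has a polynomial-time $\epsilon$-learner with $O_\epsilon(M(d))$ labels.*
2. *For every $\epsilon>0$, random $k$-XOR with $O_\epsilon(M(d))$ constraints can be $\epsilon$-refuted in polynomial time.*

*Moreover, for each fixed $\epsilon$, $d^{k/2}\operatorname{polylog}d$ labels suffice in polynomial time even when $Q$ is arbitrary and unknown.*

At fixed accuracy, $\mathcal G_d$ has a uniform cover of size $e^{O(d)}$, so ERM needs only $O(d)$ labels. For $k\ge3$, polynomial-time refutation is conjectured to need $d^{k/2-o(1)}$ constraints, and sum-of-squares lower bounds support this [18]. Under that conjecture, the efficient label complexity is $d^{k/2\pm o(1)}$.

The hardness direction and the particular exponent are in the spirit of [6, 10]. The new point is that any improvement in refutation, by any technique, gives the same improvement in labels.

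### 5.3 Agnostic PAC Learning

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$. An *$\epsilon$-refuter of length $M$* is a trainer on lists of $M$ labeled examples that draws no other data and meets two conditions:

- On every list, its mean output is at least the best empirical accuracy in $\mathcal H$.
- For any fixed inputs with independent uniform labels, its mean output is at most $\frac12+\epsilon$.

**Theorem 4.** *An $\epsilon$-refuter of length $M$ yields a distribution-free agnostic learner with expected excess error $\epsilon+\eta$ from $O(M\eta^{-2}\log(2/\eta))$ examples. Conversely, a distribution-free agnostic learner with expected excess error $\epsilon$ from $m$ examples yields an $(\epsilon+\eta)$-refuter of length $\lceil m/\eta\rceil$. Both reductions take polynomial time.*

## 6 Conclusion

The label complexity of efficient semi-supervised AD is determined by a problem on normal data alone: refuting normal points that are presented as anomalies. Our reduction mixes these synthetic anomalies with known ones and selects the known ones adaptively. This avoids the polynomial loss of the hybrid argument and gives a linear equivalence, which also holds for agnostic PAC learning.

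# Appendix

## A Limitations and Extensions

Our method is a reduction, and we report no experiments. Its polynomial overhead is large, and its detector calls the trainer at prediction time. Theorem 1 applies to gradient descent, but we do not bound the fit or the gap of gradient descent. As in [1], unknown anomalies are controlled only through $\mu$.

Theorem 2(b) loses a factor $1/\eta$, and we do not know whether this is necessary. We do not improve the reductions of [7, 8] for the weaker refuters considered there, which handle only perfectly fitted lists or only i.i.d. lists with a fixed marginal.

## B Proofs of Proposition and Lemmas

### B.1 Proof of Proposition 1

Here $\sup_f\operatorname{adv}(f)$ is the total variation distance between $V$ and $Q$. With $O_\epsilon(\sqrt d)$ samples, a test distinguishes $V=Q$ from distance at least $\epsilon/2$, with both error probabilities at most $\epsilon/2$ [19].

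Let $C=\epsilon/2+\mathbf 1\{\text{the test rejects}\}$. Its fit is at most $\epsilon$. Its mean is always at least $\epsilon/2$, and it is at least 1 when the distance is at least $\epsilon/2$. Hence it is i.i.d.-sound.

For the lower bound, let $V$ be uniform on a uniformly random half of $[d]$. The best advantage is $1/2$. Given a sample with $j\le m$ distinct points, an unseen point belongs to the support with probability $(d/2-j)/(d-j)\le1/2$. Flagging it therefore has nonpositive expected advantage. Each seen point contributes at most $1/d$, so the learner's expected advantage is at most $m/d$. ∎

### B.2 Proof of Lemma 1

The function $\underline r$ is convex and nonnegative, vanishes at 0, and is linear between consecutive integers. Hence the weights $w_j=\underline r(j)-\underline r(j-1)$ satisfy

$$
0\le w_1\le\dots\le w_b,\qquad \sum_jw_j=\underline r(b)\le1.
$$

We claim that, for every $u$,

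$$
\mathbb P_t\{h_t(Y_t)\ge u\}\le Q_t\{h_t\ge u\}. \tag{B.1}
$$

If $u$ is at most the lowest score in $B_t$, the right side equals 1. Otherwise, let $j$ be the number of points of $A_t$ with score at least $u$. The left side equals $\underline r(j)$, and

$$
\underline r(j)\le r(j)\le Q_t\{h_t\ge u\}.
$$

This proves (B.1). Integrating over $u$ gives the first assertion.

For the second, put $v=\sum_jf(x_j)\in[0,b]$. The weights are nondecreasing and $0\le f\le1$. For a given $v$, the sum $\sum_jw_jf(x_j)$ is therefore smallest when $f$ fills the earliest positions first. Thus

$$
\mathbb E_t f(Y_t)\ge\sum_jw_jf(x_j)\ge\underline r(v).
$$

The threshold $u=h_t(x_j)$, with $u=\infty$ for $j=0$, has empirical risk at most $s\,r(j)+(1-s)(1-j/b)$. The point $(v,\underline r(v))$ is a convex combination of the points $(j,r(j))$. Since $g_t$ is the best threshold,

$$
\hat R_t(g_t)\le s\,\underline r(v)+(1-s)(1-v/b)\le s\,\mathbb E_t f(Y_t)+(1-s)W_t(1-f).\qquad∎
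$$

### B.3 Proof of Lemma 2

Given the normal batches, define

$$
H_t(y_1,\dots,y_t)=\int\bar C(y_1,\dots,y_t,u_{t+1},\dots,u_M)\,dQ_{t+1}(u_{t+1})\cdots dQ_M(u_M).
$$

Then $H_M=\bar C$. Choosing one uniform position in each batch produces a list with law $Q^M$, so $\mathbb EH_0=\operatorname{fit}(C)$. For every prefix,

$$
\int H_t(y_{<t},x)\,dQ_t(x)=H_{t-1}(y_{<t}). \tag{B.2}
$$

Let

$$
\Delta_t=\max_{x\in A_t\cup B_t}|h_t(x)-H_t(Y_{<t},x)|.
$$

The seeds of round $t$ are independent of the batches and of $Y_{<t}$. Given these, each $h_t(x)$ is an average of $N$ independent variables in $[-\Gamma,\Gamma]$ with mean $H_t(Y_{<t},x)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$
\mathbb E\Delta_t\le\Gamma\sqrt{\frac{2\log(4b)}N}\le\frac{\eta_b}{2M}.
$$

Since $Y_t\in A_t\cup B_t$, equation (B.2) yields

$$
H_t(Y_{\le t})-H_{t-1}(Y_{<t})\le h_t(Y_t)-Q_t(h_t)+2\Delta_t.
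$$

Sum over $t$ and take expectations. ∎

### B.4 Proof of Lemma 3

Let $D$ be the Kolmogorov distance between a distribution on $\mathbb R$ and the empirical distribution of $b$ independent draws from it. The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that $\mathbb P(D>x)\le2e^{-2bx^2}$. Therefore

$$
\mathbb Ee^{bD^2}\le1+\int_0^\infty 2e^{-v}\,dv=3. \tag{B.3}
$$

Let $J=(J_1,\dots,J_M)$ record the positions of the selected points in the unsorted batches $(A_t,B_t)$. It takes at most $(2b)^M$ values.

Fix one such value $j$, and call the points in its positions *designated*. Let $h^j_t$ be the score (4.1) with the designated points as its prefix. Thus $h_t=h_t^J$.

Draw additional independent points $G_1,\dots,G_M$ from $Q$. If $B_t$ contains a designated position, replace its point by $G_t$. Call the resulting batch $\tilde B^j_t$. Let $\tilde D^j_t$ be the Kolmogorov distance between the distributions of $h_t^j$ under $Q$ and under the empirical distribution of $\tilde B^j_t$. Then

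$$
D_t\le\tilde D^J_t+1/b.
$$

For this fixed $j$, let $\mathcal F_t$ be generated by all anomaly batches, all seeds, all designated points, and $(B_{t'},G_{t'})_{t'>t}$. The function $h^j_t$ and the variables $\tilde D^j_{t'}$ for $t'>t$ are $\mathcal F_t$-measurable. The batch $\tilde B^j_t$ is an i.i.d. sample from $Q$, independent of $\mathcal F_t$.

Applying (B.3) conditionally for $t=1,2,\dots,M$ in turn gives

$$
\mathbb E\exp\Big(b\sum_t(\tilde D_t^j)^2\Big)\le3^M.
$$

Sum over $j$ and apply Jensen's inequality:

$$
\mathbb E\max_j\ b\sum_t(\tilde D^j_t)^2\le M\log(6b).
$$

By Cauchy–Schwarz, $\frac1M\sum_t\mathbb ED_t\le\eta_b+1/b\le2\eta_b$. ∎

## C Proof of Theorem 1

Lemma 2 and the first part of Lemma 1 give $\mathbb E\bar C(Y)\le\operatorname{fit}(C)+\eta_b$. The definition of the gap applies to every list, including $Y$. Hence

$$
\frac1M\sum_t\mathbb Ef(Y_t)\le Q(f)+\operatorname{gap}(C,f)+\operatorname{fit}(C)+\eta_b.
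$$

Average the second part of Lemma 1 over $t$, and use $\mathbb EW_t(f)=W(f)$:

$$
\frac1M\sum_t\mathbb E\hat R_t(g_t)\le R(f)+s\big(\operatorname{fit}(C)+\operatorname{gap}(C,f)+\eta_b\big). \tag{C.1}
$$

Let $D'_t$ be the Kolmogorov distance between the distributions of $h_t$ under $W$ and under $W_t$. The batch $A_t$ is independent of $h_t$, so (B.3) gives $\mathbb ED'_t\le\sqrt{\log 3/b}\le\eta_b$. Since $g_t$ is a threshold of $h_t$,

$$
R(g_t)\le\hat R_t(g_t)+sD_t+(1-s)D'_t.
$$

The risk is affine, so $R(\hat g)=\frac1M\sum_tR(g_t)$. Combine this with (C.1) and Lemma 3. The sampling terms total $(3s+1-s)\eta_b\le3\eta_b$. ∎

## D Proof of Theorem 2

### D.1 From a Certifier to a Learner

We use the following result of Bassily et al. [17]. From a sample of size $\sqrt q\,\eta^{-2}\operatorname{polylog}(q,1/\eta,1/\beta)$, a polynomial-time mechanism answers $q$ adaptively chosen queries for the means of $[0,1]$-valued functions. With probability at least $1-\beta$, all answers are within $\eta$ of the population means.

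Choose $b=O(\eta^{-2}\log(2/\eta))$ with $\eta_b\le\eta$. Run the mechanism on a holdout sample from $V$, with $q=Mb$ and $\beta=\eta/(\Gamma M)$. This uses $\tilde O(\sqrt M/\eta^3)$ labels.

Keep the normal batches and the score (4.1). Let each $A_t$ consist of one fresh point $X_t\sim V$, which uses $M$ further labels.

**The modified round.** Let $u_1\ge\dots\ge u_b$ be the scores of $B_t$. Define the nested sets

$$
E_0=\emptyset,\qquad E_i=\{h_t>u_i\}\quad(1\le i\le b),\qquad E_{b+1}=\mathcal X.
$$

For $1\le i\le b$, let $v_i$ be the mechanism's estimate of $V(E_i)$. Put $v_0=0$ and $v_{b+1}=1$, and set

$$
\gamma=\max_{0\le i\le b+1}\{v_i-Q_t(E_i)\}\ge0.
$$

Let $g_t$ be the indicator of a maximizing set.

If $\gamma+2\eta\ge1$, put $\phi=1$. Otherwise, choose $i$ and $\lambda\in[0,1]$ with $(1-\lambda)v_i+\lambda v_{i+1}=\gamma+2\eta$. These exist because $v_0=0$ and $v_{b+1}=1$. Put

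$$
\phi=(1-\lambda)\mathbf 1_{E_i}+\lambda\mathbf 1_{E_{i+1}}.
$$

With probability $1-\phi(X_t)$, set $Y_t=X_t$. Otherwise, let $Y_t$ be a lowest-scoring point of $B_t$. The output is again $\hat g=\frac1M\sum_tg_t$.

**The trainer's value stays small.** Now let $\mathbb E_t$ and $\mathbb P_t$ average over $X_t$ and the selection coin. Both are independent of $h_t$, $B_t$ and the answers in round $t$.

Suppose these answers are accurate. If $\gamma+2\eta<1$, then $V(\phi)\ge\gamma+\eta$. For $1\le i\le b$, nestedness gives

$$
\mathbb P_t\{h_t(Y_t)>u_i\}=\big(V(E_i)-V(\phi)\big)_+\le(v_i-\gamma)_+\le Q_t(E_i).
$$

If $\gamma+2\eta\ge1$, the probability on the left is zero, so it is again at most $Q_t(E_i)$.

The function $u\mapsto Q_t\{h_t>u\}$ is right-continuous, changes only at the points $u_i$, and equals 1 below $u_b$. The inequality therefore extends to every $u$, and $\mathbb E_th_t(Y_t)\le Q_t(h_t)$.

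Inaccurate answers contribute at most $2\Gamma\beta$ per round in expectation. Lemma 2 gives $\mathbb E\bar C(Y)\le\epsilon+3\eta$. Since $C$ is a certifier,

$$
\frac1M\sum_t\mathbb Ef(Y_t)\le Q(f)+\epsilon+3\eta\qquad\text{for all }f\in\mathcal G. \tag{D.1}
$$

**The thresholds have large advantage.** When the answers are accurate, $V(\phi)\le\gamma+3\eta$ in both cases. Hence

$$
\mathbb E_tf(Y_t)\ge V(f)-\gamma-3\eta,\qquad \operatorname{adv}(g_t)\ge\gamma-\eta-D_t.
$$

Eliminating $\gamma$ gives

$$
\operatorname{adv}(g_t)\ge V(f)-\mathbb E_tf(Y_t)-4\eta-D_t.
$$

When the answers are inaccurate, this inequality fails by at most 2. Average over $t$, and apply (D.1), Lemma 3 and $\beta\le\eta$:

$$
\mathbb E\operatorname{adv}(\hat g)\ge\operatorname{adv}(f)-\epsilon-11\eta.
$$

Replace $\eta$ by $\eta/11$. The procedure evaluates each score at polynomially many points, which gives the stated running time. ∎

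### D.2 From a Learner to a Certifier

Given $z\in\mathcal X^M$, draw $m$ of its positions uniformly with replacement. Run the learner with the corresponding points as known anomalies, obtaining $\hat g$. Draw a fresh $Z_0\sim Q$ and output

$$
C(z)=P_z(\hat g)-\hat g(Z_0)+\epsilon\in[-2,2].
$$

If $\hat g$ is a randomized program, use one run at each point. This leaves the mean unchanged.

The learner's guarantee applies with $V=P_z$. Thus $\bar C(z)\ge P_z(f)-Q(f)$ for every $z$ and every $f\in\mathcal G$.

Now let $z\sim Q^M$, and condition on the drawn positions. Each point in an undrawn position has law $Q$ and is independent of $\hat g$. Its contribution to $P_z(\hat g)-\hat g(Z_0)$ has mean zero. The drawn positions contribute at most $m/M$. Hence $\operatorname{fit}(C)\le\epsilon+m/M\le\epsilon+\eta$. ∎

## E Proofs for the Applications

### E.1 Proof of Corollary 1

For each $\lambda$ in the probability simplex of $\mathbb R^3$, the function $\lambda\cdot e$ is a risk of the form (3.1). Choose $b$ with $3\eta_b\le\eta$. Theorem 1 gives a detector whose expected risk is at most $\inf_{f\in\mathcal G}\lambda\cdot e(f)+\epsilon+\eta$.

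Risks lie in $[0,1]$. By Markov's inequality, a run has risk at most its mean plus $\eta$ with probability at least $\eta/(1+\eta)$.

Take an $\eta$-net of the simplex in $\ell_1$, of size $O(\eta^{-2})$. For each net point, perform $O(\eta^{-1}\log(2/(\eta\delta)))$ independent runs and list all outputs. Let $\mathcal L$ be their convex hull. With probability at least $1-\delta$, every net point has a successful run. On this event, the minimax theorem gives, for every $f\in\mathcal G$,

$$
\min_{g\in\mathcal L}\max_\lambda\lambda\cdot\big(e(g)-e(f)\big)
=\max_\lambda\min_{g\in\mathcal L}\lambda\cdot\big(e(g)-e(f)\big)\le\epsilon+3\eta.
$$

Replace $\eta$ by $\eta/3$. ∎

### E.2 Proof of Theorem 3

A *box* is a set $S_1\times\dots\times S_k\subseteq[d]^k$. Its indicator equals

$$
\max\Big\{0,\ \sum_i\mathbf 1_{S_i}(x_i)-(k-1)\Big\},
$$

so it belongs to $\mathcal G_d$. Expanding $\prod_i(1+\sigma_i)/2$ shows that it is also an average of $2^k$ sign products of the kind appearing in $\operatorname{val}$.

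**(2) implies (1).** Each $f\in\mathcal G_d$ has the form $\Psi(\sum_ia_i(x_i))$. Here $a_i:[d]\to[-K,K]^w$, and $\Psi$ takes values in $[0,1]$ with a Lipschitz constant independent of $d$.

Fix $\delta>0$ and round the $a_i$ to a sufficiently fine grid. This approximates $f$ uniformly within $\delta$ by a combination of at most $N_\delta$ box indicators with coefficients in $[0,1]$. The number $N_\delta$ does not depend on $d$. Since $\operatorname{val}\ge0$, every instance satisfies

$$
\frac1M\sum_jy_jf(x_j)\le\delta+N_\delta\operatorname{val}. \tag{E.1}
$$

Given a list $z$, draw independent uniform signs $y_j$. Put $x_j=z_j$ if $y_j=1$, and otherwise draw $x_j$ from $Q$. The left side of (E.1) has mean $\frac12(P_z(f)-Q(f))$.

Run an $\epsilon'$-refuter on this instance, and let $C(z)$ be $2\delta$ plus $2N_\delta$ times its output. By (E.1), $C$ has nonpositive gap on $\mathcal G_d$. When $z\sim Q^M$, the instance is uniformly random, so $\operatorname{fit}(C)\le2\delta+2N_\delta\epsilon'$. Choose $\delta$ and then $\epsilon'$ small, and apply Theorem 2(a).

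**(1) implies (2).** For any $\epsilon'>0$, Theorem 2(b) gives a polynomial-time $\epsilon'$-certifier $C$ of length $M=O(M(d))$. We may take $M\ge1/\epsilon'^2$.

Given an instance, form two lists $z^+$ and $z^-$. The list $z^y$ keeps $x_j$ when $y_j=y$ and has a fresh uniform point in every other position. For every box $A$,

$$
\frac1M\sum_{j:\,y_j=y}\big(\mathbf 1_A(x_j)-Q(A)\big)\le\mathbb E\,C(z^y).
$$

Let $\chi$ be a sign product. The set $\{y\chi=1\}$ is a disjoint union of $2^{k-1}$ boxes, some possibly empty. Summing over these boxes,

$$
y\chi-Q(y\chi)=2\sum_A\big(\mathbf 1_A-Q(A)\big).
$$

Consequently,

$$
\operatorname{val}\le2^k\,\mathbb E\big[C(z^+)+C(z^-)\big]+\Big|\frac1M\sum_jy_j\Big|.
$$

Output the right side with the expectation removed. On a random instance, each list $z^y$ has law $Q^M$. The mean output is then at most $(2^{k+1}+1)\epsilon'$, which proves (2).

**Arbitrary normal distributions.** For any $Q$, when $z\sim Q^M$, the instance built in the first part has uniform signs independent of its tuples.

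We use the semirandom XOR refutation theorem of [21]. For fixed $k$ and $\epsilon'$, a polynomial-time algorithm always outputs an upper bound on the value. For any fixed list of at least $d^{k/2}\operatorname{polylog}d$ tuples, this bound is at most $\epsilon'$ with probability $1-o(1)$ over independent uniform signs.

Clip its output at 1 and use it in the first part. Theorem 2(a) gives the last assertion. ∎

### E.3 Proof of Theorem 4

Let $P$ be the unknown distribution on $\mathcal X\times\{\pm1\}$. Treat $V=P$ as the anomaly distribution. Let $Q$ have the same input marginal and an independent uniform label. A draw from $Q$ is obtained by relabeling a draw from $P$.

For $c\in\mathcal H$, define $f_c(x,y)=\mathbf 1\{c(x)=y\}$. Then $Q(f_c)=\frac12$, and $V(f_c)$ is the accuracy of $c$. Hence the refuter's output minus $\frac12$ is an $\epsilon$-certifier for $\{f_c:c\in\mathcal H\}$.

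Apply Theorem 1 with $s=\frac12$ and $\tilde s=1$, so that $R=\frac12-\frac12\operatorname{adv}$. Using $2Mb$ examples in total, we obtain

$$
\mathbb E\operatorname{adv}(\hat g)\ge\sup_{c\in\mathcal H}V(f_c)-\tfrac12-\epsilon-6\eta_b.
$$

On input $x$, predict the label $y$ with probability

$$
\tfrac12+\tfrac12\big(\hat g(x,y)-\hat g(x,-y)\big).
$$

The accuracy of this predictor is exactly $\frac12+\operatorname{adv}(\hat g)$. Taking $b=O(\eta^{-2}\log(2/\eta))$ proves the first assertion.

For the converse, train the learner on $m$ draws with replacement from the given list. Output its accuracy on the whole list plus $\epsilon$. The learning guarantee, applied to the empirical distribution of the list, gives the first refuter condition.

Under independent uniform labels, the mean accuracy on undrawn positions is $\frac12$. The mean output is therefore at most $\frac12+\epsilon+m/M$. Taking $M=\lceil m/\eta\rceil$ gives the second condition. ∎
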